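# Importance Sampling for Gibbs Random Fields at Phase Coexistence

Claude

*Autonomous unpublished manuscript*

Large deviation probabilities of any finite-range statistic of a finite-state, finite-range Gibbs random field on a cube of side $n$ in $\mathbb Z^d$ are estimated to relative error $\varepsilon$, under any boundary condition, in $\varepsilon^{-C}\exp(Cn^{d-1-1/(d-1)}\log n)$ operations. This cost is polynomial for $d=2$ and below surface order for every $d\ge2$. The original potential and its optimal tilt are assumed to satisfy a mixing condition that allows finitely many phases to coexist. The condition is verified for the Ising ferromagnet away from its critical point, for the zero-field planar Potts ferromagnet away from continuous transitions, and for low-temperature Pirogov–Sinai models whose ground states are constant and all stable.

*AMS 2020 subject classifications.* Primary 60G60, 65C05; secondary 60F10, 68W20, 82B26.

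*Key words and phrases.* Rare events, surface-order large deviations, first-order phase transitions, sequential Monte Carlo, approximate counting.

## 1. Introduction

Let $P_n$ be the Gibbs random field on $\Lambda=\{1,\dots,n\}^d$, $d\ge 2$, with interaction potential $\mathscr U$ and some boundary condition. Let $T_n$ be the energy per site of a second potential $\mathscr G$. We wish to compute

$$p_n=P_n\{T_n\ge u\}\tag{1.1}$$

with small relative error. Baldi, Frigessi and Piccioni [2] found the right change of measure at volume order. It is the Gibbs field with potential $\mathscr U-t^*\mathscr G$, where $t^*$ is determined by

$$E_Q(\mathscr G_0)=u\quad\text{for some translation-invariant Gibbs measure }Q\text{ of }\mathscr U-t^*\mathscr G.\tag{1.2}$$

Here $\mathscr G_0$ is the share of the energy carried by the origin. The resulting estimator has relative variance $\exp(o(n^d))$.

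This guarantee is weak when the tilted potential has several phases. The situation is common, because (1.2) sends a whole interval of values of $u$ to a single first-order transition point. The rare event is then realized by a macroscopic droplet, which the tilted field hardly ever produces, and the relative variance can be $\exp(cn^{d-1})$. Exact computation by transfer matrices has a cost of the same order. The authors of [2] noted that their criterion sees neither surface-order terms nor boundary conditions. They also raised two practical difficulties: sampling the tilted field at a phase transition, and computing the ratio of partition functions.

We treat these questions together, counting every operation. Suppose that the spin space is finite, that the potentials have finite range, and that $\mathscr U$ and $\mathscr U-t^*\mathscr G$ are *regular* (Definition 2.1). Roughly, regularity asks for finitely many exponentially mixing phases, and for separated regions to look like independent samples from these phases, up to a surface-order factor. For any statistic and any boundary condition, we then estimate $p_n$ to relative error $\varepsilon$, and approximately sample the conditioned field, in

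$$\varepsilon^{-C}\exp(Cn^{\alpha}\log n)\ \text{ operations},\qquad \alpha=d-1-\frac1{d-1}.\tag{1.3}$$

In the plane $\alpha=0$, so this is a fully polynomial randomized approximation scheme. In every dimension $\alpha<d-1$, so the method is asymptotically efficient at surface order. The result covers the Ising example of [2] at every temperature below the critical one.

The usual remedy for coexistence in physics is multicanonical sampling [4]. Neuhaus and Hager [23] gave evidence that it remains exponentially slow, because the droplet changes shape discontinuously. Rigorous polynomial algorithms at coexistence include those of Jerrum and Sinclair [20] for Ising ferromagnets with fields of one sign, of Helmuth, Perkins and Regts [18] at very low temperature, and of Borgs, Chayes, Helmuth, Perkins and Tetali [7] for Potts models with many colors. Gheissari and Sinclair [16] and Ganguly and Gheissari [15] prove polynomial mixing for suitable initial states or boundary conditions. These results do not condition on a rare value of a statistic.

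At fixed magnetization, Carlson, Davies, Kolla and Perkins [8] give an algorithm for bounded-degree graphs in a regime where tilting makes the target value likely. They prove NP-hardness inside the coexistence interval of the regular tree. We know of no earlier bound $\exp(o(n^{d-1}))$ for (1.1) inside the coexistence interval of $\mathbb Z^d$, even for the planar Ising magnetization.

Our estimator is a form of the divide-and-conquer sequential Monte Carlo of Lindsten et al. [22]. It cuts $\Lambda$ recursively along slabs of logarithmic thickness that meet few interfaces, and lets the cuts depend on the configuration. Such dissections recall Arora's scheme for the traveling salesman problem [1]. The scarcity of interfaces under arbitrary boundary conditions was exploited for the planar Potts model in [9]. We resample from a mixture of normalized test functions, as Langberg and Schulman [21] do. The main new step is a two-sided approximate factorization of the conditioned field across a slab. It needs no information about the shape of the droplet.

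Section 2 defines regularity and derives the large deviations estimates. Section 3 constructs the estimator and returns to the Ising example. Section 4 verifies regularity for particular models, and Section 5 discusses limitations.

## 2. Regular Gibbs random fields and large deviations

The spin space $S$ is finite, and distances are in the supremum norm. A *box* $R$ is a product of integer intervals, and $r=r(R)$ is its longest side. The set of sites within distance $\ell$ of $D$ is $D^\ell$.

All potentials are real valued and translation invariant, and they vanish on sets of diameter greater than a fixed integer $\rho\ge1$. Fix two potentials $\mathscr W=\{W_V\}$ and $\mathscr G=\{G_V\}$. The energy in $R$ with boundary condition (b.c.) $\xi$ is
$$\mathscr W_R(\sigma;\xi)=\sum_{V\cap R\ne\varnothing}W_V.$$
For the free b.c. we sum over $V\subset R$ and omit $\xi$. The Gibbs distribution $\Pi_R^\xi$ is proportional to $\exp(-\mathscr W_R(\cdot\,;\xi))$. We write $\|\cdot\|_D$ for the total variation distance between restrictions to $D$. The constants $c,C>0$ may change from line to line. They never depend on $n$, $\varepsilon$ or the b.c.

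Two elementary facts are used throughout.

- The measures $\Pi_R^\xi$, and the restrictions to $R$ of Gibbs distributions on larger volumes, are within a factor $\exp(Cr^{d-1})$ of one another.
- Given all other spins, prescribed values at $j$ sites have probability at least $e^{-Cj}$. We call this *finite energy*.

**Definition 2.1.** The potential $\mathscr W$ is *regular* if there are translation-invariant Gibbs measures $\mu_1,\dots,\mu_p$ (the *phases*), periodic or free b.c.'s $\eta_1,\dots,\eta_p$, and constants $c,C$ with the following properties, where $\delta(D,\ell)=C|D|e^{-c\ell}$.

(R1) For every box $D$, every $\ell\ge1$ and every $i$,
$$\|\Pi^{\eta_i}_{D^\ell}-\mu_i\|_D+\int\|\Pi^\xi_{D^\ell}-\mu_i\|_D\,\mu_i(d\xi)\le\delta(D,\ell).$$

(R2) If $D_1,\dots,D_m$ are boxes in a box $R$, the sets $D_j^\ell$ are disjoint, and $u_j:S^{D_j}\to[0,1]$, then
$$\Pi_R\Big(\prod_ju_j\Big)\le e^{Cr^{d-1}}\prod_j\Big(\sum_i\mu_i(u_j)+\delta(D_j,\ell)\Big).$$

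Condition (R1) is a form of weak mixing within each phase (compare [16]). It makes covariances of local functions decay exponentially under each $\mu_i$. The definition does not involve the statistic.

Assume until the end of Section 3 that $\mathscr W$ is regular. Put
$$g=\mathscr G_0=\sum_{V\ni0}\frac{G_V}{|V|},\qquad m_-=\min_i\mu_i(g),\qquad m_+=\max_i\mu_i(g),$$
and let $\mathcal I_R=[m_-|R|,m_+|R|]$. Our first estimate says that leaving $\mathcal I_R$ has a Gaussian cost, up to surface terms.

**Lemma 2.2.** *There is $h_0>0$ such that, for $0<h\le h_0$ and every box $R$,*
$$\log\Pi_R\big(e^{h\operatorname{dist}(\mathscr G_R,\mathcal I_R)}\big)\le C(r^{d-1}+h^2|R|).\tag{2.1}$$

**Proof.** By symmetry it is enough to bound the exponential moment of $\mathscr G_R-m_+|R|$. We may assume $|g|\le1/2$.

Let $B_k$ and $B_k'$ be the cubes of radii $\rho2^k$ and $\rho2^k-\rho$ around the origin. Set $g_0=g$ and $g_k(\xi)=\Pi^\xi_{B_k'}(g)$ for $k\ge1$. Then $g_k$ depends on the spins in $B_k\subset B'_{k+1}$. Its conditional mean given the spins outside $B'_{k+1}$ is $g_{k+1}$. Let $v_k$ be the corresponding conditional variance. By (R1), $\mu_i|g_k-\mu_i(g)|\le Ce^{-c2^k}$. Hence, for every $i$,
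$$\mu_i(v_k)+\mu_i\big((g_k-m_+)_+\big)\le Ce^{-c2^k}.\tag{2.2}$$

Let $K$ be the least integer with $2^K\ge C'\log(1/h)$, where $C'$ is large. Let $R'=\{y:y+B_{K+1}\subset R\}$. Up to an error $O(2^Kr^{d-1})$, the quantity $\mathscr G_R-m_+|R|$ is at most the sum of the translates by $y\in R'$ of
$$\sum_{k<K}(g_k-g_{k+1})+(g_K-m_+)_+ .$$
The error is harmless because $h2^K\le C$.

For the term of level $k\le K$, divide $R'$ into the $N_k=(\rho2^{k+4})^d$ residue classes modulo $\rho2^{k+4}$. Apply Hölder's inequality, giving each class of level $k$ the weight $2^{-k-1}/N_k$. We must bound the exponential moment of the sum over one class, with parameter $h_k=2^{k+1}N_kh$. If $h_0$ is small, all $h_k$ are at most $1$.

Within a class the cubes $y+B_{k+2}$ are disjoint. For $k<K$, condition on the spins outside the cubes $y+B'_{k+1}$. The summands become independent and centered. The moment is therefore at most $\Pi_R\prod_y(1+h_k^2v_{k,y})$, where $v_{k,y}$ is the translate of $v_k$. Expanding the product and using (R2) and (2.2), we bound its logarithm by
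$$Cr^{d-1}+C|R|h_k^2e^{-c2^k}.$$
For $k=K$, the inequality $e^z\le1+2z$ on $[0,1]$ gives in the same way the bound $Cr^{d-1}+C|R|h_Ke^{-c2^K}$. Choose $C'$ so that $N_Ke^{-c2^K}\le h$. Summing with the Hölder weights gives (2.1). □

By (2.1), the pressure of $\mathscr W-h\mathscr G$ exceeds that of $\mathscr W$ by at most $hm_++Ch^2$. A corresponding bound holds for negative $h$. The Gibbs variational principle now gives
$$m_-\le E_Q(g)\le m_+\quad\text{for every translation-invariant Gibbs measure $Q$ of }\mathscr W.\tag{2.3}$$

Values inside $\mathcal I_R$ have only a surface cost:
$$\Pi_R\{|\mathscr G_R-z|\le Cr^{d-1}\}\ge e^{-Cr^{d-1}},\qquad z\in\mathcal I_R.\tag{2.4}$$
To see this, split $R$ into two boxes $R_\pm$ with $m_-|R_-|+m_+|R_+|=z+O(r^{d-1})$. Compare $\Pi_R$ with the product, on these boxes, of phases having means $m_-$ and $m_+$. Chebyshev's inequality then gives (2.4).

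Now fix a b.c. $\xi$ on $\Lambda$, and write $w=\exp(-\mathscr W_\Lambda(\cdot\,;\xi))$ and $G=\mathscr G_\Lambda(\cdot\,;\xi)$. For a constant $L$ and a real function $\varphi$ with Lipschitz constant
$$\lambda=Ln^{-1/2},$$
define
$$\tilde w=we^{\varphi(G)},\qquad\tilde Z=\sum_\sigma\tilde w(\sigma),\qquad\pi=\tilde w/\tilde Z.$$
The measure $\pi$ is a softly conditioned field. On every box, however small, it differs from the unconditioned field only at the surface order of that box.

**Proposition 2.3.** *For $n$ large, every box $R\subset\Lambda$ and every event $B$ determined in $R$,*
$$\pi(B)\le e^{Cr^{d-1}}\,\Pi_R(B)^{1/2}.$$
*The constant depends on $\varphi$ only through $L$.*

**Proof.** Condition on the spins outside $R$. The density of the conditional law with respect to $\Pi_R$ is at most
$$e^{Cr^{d-1}}\,e^{\varphi_1(\mathscr G_R)}\big/\,\Pi_R(e^{\varphi_1(\mathscr G_R)}),$$
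where $\varphi_1$ is a translate of $\varphi$. Subtract a constant so that the maximum of $\varphi_1$ on $\mathcal I_R$ is zero. By (2.4), the denominator is at least $e^{-Cr^{d-1}}$. Also $\varphi_1\le\lambda\operatorname{dist}(\cdot,\mathcal I_R)$ and $\lambda^2|R|\le L^2r^{d-1}$. Lemma 2.2 therefore gives $\Pi_R(e^{2\varphi_1(\mathscr G_R)})\le e^{Cr^{d-1}}$. Apply the Cauchy–Schwarz inequality. □

Suppose that $\mathscr G$ is not equivalent to the zero potential. Then changing one spin, in some environment, increases the $\mathscr G$-energy by some amount $\gamma>0$. Fix any such $\gamma$. The next proposition shows that softening a constraint costs only a polynomial factor. The conditioning in its proof is familiar from local limit theorems [10].

**Proposition 2.4.** *If $L$ is a large enough constant, then for $n$ large and all $K\in\mathcal I_\Lambda$,*
$$\sum_\sigma we^{-\lambda|G-K|}\le4n^d\sum_\sigma w\,1\{K\le G<K+\gamma\}.$$

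**Proof.** Work under $\Pi^\xi_\Lambda$. By (2.4), as soon as $\lambda\le1$,
$$Ee^{-\lambda|G-K|}\ge e^{-An^{d-1}},\tag{2.5}$$
where $A\ge1$ does not depend on $L$.

The change of one spin defines two patterns on a cube of side $2\rho+1$, which differ only at the center. Pack $\Lambda$ with disjoint cubes of this size. Let $N$ be the number showing either pattern, and $N_1$ the number showing the pattern of higher $\mathscr G$-energy. Condition on the set of these $N$ cubes and on all spins except their centers. Then $N_1$ is binomial with parameters $N$ and a fixed $\theta\in(0,1)$, and $G$ equals $\gamma N_1$ plus a constant. Thus $K\le G<K+\gamma$ means $N_1=j^*$ for one integer $j^*$, and $|G-K|\ge\gamma(|N_1-j^*|-1)$.

Put $\Delta=An^{d-1/2}$. Three events contribute a negligible part of the expectation in (2.5):

- $\{N<cn^d\}$, which has probability at most $e^{-cn^d}$ by finite energy;
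- $\{|N_1-\theta N|>\Delta\}$, which has probability at most $2e^{-2A^2n^{d-1}}$ by Hoeffding's inequality;
- $\{|N_1-j^*|>\Delta\}$, on which the integrand is at most $Ce^{-2An^{d-1}}$ if $L\gamma\ge2$.

Outside these events, both $N_1$ and $j^*$ are within $2\Delta$ of $\theta N$. In this range consecutive binomial probabilities $b(j)$ have ratio $\exp(O(An^{-1/2}))$. For $L$ large, each remaining value of $N_1$ therefore contributes at most $2b(j^*)$ to the conditional expectation. There are at most $n^d$ such values. Averaging over the conditioning finishes the proof. □

## 3. Importance sampling

Put $M=n^\alpha\log n$, and let $n\ge2$ and $0<\varepsilon<1/2$. An operation is an elementary operation on real numbers or the generation of a uniform random variable. The potentials, the $\eta_i$ and the constants of Definition 2.1 are regarded as fixed and known.

A weighted sample is represented by a random function $X:S^\Lambda\to[0,\infty)$ of small support. The associated estimate of $\sum_\sigma F(\sigma)$ is $\sum_\sigma X(\sigma)F(\sigma)$.

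**Theorem 3.1.** *Let $\mathscr W$ be regular, let $\mathscr G$ be any finite-range potential, and let $L>0$. Given $n$, $\varepsilon$ and any b.c., one can generate in $\varepsilon^{-C}e^{CM}$ operations a weighted sample $X$ with the following properties.*

(i) *$EX(\sigma)=1$ for every $\sigma$.*

(ii) *For every $Ln^{-1/2}$-Lipschitz $\varphi$ and every $F$ with $0\le F\le we^{\varphi(G)}$,*
$$E\Big|\sum_\sigma XF-\sum_\sigma F\Big|\le\varepsilon\sum_\sigma we^{\varphi(G)}.\tag{3.1}$$

Before the proof we draw the consequence for (1.1), where $T_n=G/n^d$.

**Corollary 3.2.** *Suppose that $\mathscr G$ is not equivalent to zero, that $u$ and $t^*$ satisfy (1.2), and that $\mathscr U$ and $\mathscr U-t^*\mathscr G$ are regular. Let $A$ be the event $\{un^d\le G<un^d+\gamma\}$ or, provided $t^*\ge0$, the event $\{T_n\ge u\}$. For any b.c., in $\varepsilon^{-C}e^{CM}$ operations one can*

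(a) *compute $\hat p$ with $E(\hat p-P_n(A))^2\le\varepsilon^2P_n(A)^2$;*

(b) *if $A$ is nonempty, sample from a law within total variation distance $\varepsilon$ of $P_n(\cdot\mid A)$.*

*The constant $C$ depends on $u$ only through $t^*$.*

For $t^*<0$ the upper tail is not rare. Lower tails are obtained by changing the sign of $\mathscr G$.

**Proof.** Bounded $n$ is handled by enumeration. Take $\mathscr W=\mathscr U-t^*\mathscr G$ and $K=un^d$, so that $K\in\mathcal I_\Lambda$ by (2.3). Let $F=we^{-t^*(G-K)}1_A$ and $Z=\sum F$. Then $P_n(A)=e^{-t^*K}Z/Z^{\mathscr U}$, where $Z^{\mathscr U}$ is the partition function of $P_n$.

Choose $L$ as in Proposition 2.4. If $A$ is the tail event and $t^*=0$, take $\varphi(z)=-\lambda(K-z)_+$. Otherwise take $\varphi(z)=C-\lambda|z-K|$. In each case, for $n$ large, $F\le\tilde w$, and Proposition 2.4 gives $\tilde Z\le Cn^dZ$. Theorem 3.1, with accuracy $\varepsilon/(Cn^d)$, yields $\hat Z=\sum XF$ with $E|\hat Z/Z-1|\le\varepsilon/100$.

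The same theorem, applied to $\mathscr U$ with $\varphi=0$, estimates $Z^{\mathscr U}$ equally well. The resulting estimate of $P_n(A)$ has relative error at most $\varepsilon/2$ with probability at least $3/4$. Take the median of $C(n^d+\log(1/\varepsilon))$ independent copies, truncated at $1$. Since $P_n(A)\ge e^{-Cn^d}$ for nonempty $A$, this proves (a).

For (b), output $\sigma$ with probability $X(\sigma)F(\sigma)/\hat Z$, and output anything if $\hat Z=0$. By unbiasedness, the $\ell^1$ distance between the output law and $F/Z$ is at most $E|\hat Z/Z-1|$. □

We turn to the theorem, and may assume that $n$ is large. Let $\ell=\lceil\kappa\log n\rceil$, where $\kappa\ge d$ is a large constant. In particular, $\delta(D,\ell)\le n^{-10d}$ for all boxes $D\subset\Lambda$.

After a permutation of the coordinates, a *slab* is a box
$$D=I\times[y-\rho-\ell,\ y+\rho+\ell],$$
whose *base* $I$ is a box in $\mathbb Z^{d-1}$. Let $\bar D$ be obtained by adding $\rho$ layers below and above $D$. We consider only slabs with $\bar D\subset\Lambda$. Write $a$ and $b$ for the spins in the added lower and upper layers, and $x$ for the spins in the *core* $I\times[y-\rho,y+\rho]$. If $s$ is the longest side of $I$, the size of the lateral boundary of $D$ is at most a constant times
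$$\omega(D)=\ell s^{d-2}.$$
A *subslab* is obtained by replacing $I$ by a box contained in $I$.

The *terms* of $D$ are the sets $V\subset\bar D$ of diameter at most $\rho$ that meet $D$. Call a term lower if it contains a site below the core, and upper otherwise. Let $v^\pm=\exp(-\sum W_V)$ and $J^\pm=\sum G_V$, with sums over the upper and lower terms respectively. Put
$$v=v^-v^+,\qquad J=J^-+J^+,\qquad Z_D(a,b)=\sum_{\sigma_D}v.$$

Fix a phase $i$. Under $\Pi^{\eta_i}_{\bar D^\ell}$, let $\nu$ be the law of $x$ and $z^\pm$ the mean of $J^\pm$. Put $z=z^-+z^+$. Define
$$A^-(a,x)=\sum v^-e^{-\lambda|J^--z^-|},\qquad \log f^-(a)=\sum_x\nu(x)\log\frac{A^-(a,x)}{\nu(x)^{1/2}},\tag{3.2}$$
where the first sum is over the spins of $D$ below the core. Define $A^+(x,b)$ and $f^+(b)$ in the same way.

The next lemma is the factorization. One direction holds for all $a$ and $b$, which is what allows us to join samples generated independently on the two sides. The other direction holds for typical configurations.

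**Lemma 3.3.** *If $\kappa$ is large, there is $C_0$ such that the following hold.*

(i) *For all $a,b$,*
$$f^-(a)f^+(b)\le\sum_{\sigma_D}ve^{-\lambda|J-z|}.\tag{3.3}$$

(ii) *The inequality*
$$Z_D(a,b)\,e^{\lambda|J-z|}\le e^{C_0\omega(D)}f^-(a)f^+(b)\tag{3.4}$$
*fails with $\mu_i$-probability at most $n^{-4d}$. It never fails if some side of $I$ is at most $4\ell$.*

**Proof.** Jensen's inequality gives $f^-f^+\le\sum_xA^-A^+$. The triangle inequality then gives (i).

For (ii), write $\omega=\omega(D)$ and $\zeta(x)=A^-(a,x)A^+(x,b)/Z_D(a,b)$. Then
$$\log\frac{Z_D(a,b)}{f^-(a)f^+(b)}=\sum_x\nu(x)\log\frac{\nu(x)}{\zeta(x)}.\tag{3.5}$$
Since $\lambda\ell\le1$, we always have $\lambda|J^\pm-z^\pm|\le C|I|$. Finite energy then gives $\zeta(x)\ge e^{-C|I|}$. If a side of $I$ is at most $4\ell$, then $|I|\le4\omega$ and (3.4) follows. Assume from now on that all sides are longer.

Let $B$ be the event that $|J^\pm-z^\pm|\le\sqrt n\,\omega$ for both signs. We claim that
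$$\mu_i(B^c)\le n^{-6d}.\tag{3.6}$$
By (R1), $|z^\pm-\mu_i(J^\pm)|\le1$. Tile the base by cubes of side $2\ell$, and assign each term to the cube containing the projection of its first site. Sort the cubes into $2^{d-1}$ parity classes. In one class, the partial sums of $J^\pm$ depend on boxes at distance greater than $\ell$ from one another. By (R1), their joint law is within $n^{-9d}$ of the product of their marginals.

Each partial sum is bounded by $C\ell^d$, and their variances add up to at most $C\ell s^{d-1}$. Moreover
$$\frac{n\omega^2}{\ell s^{d-1}}\ge\ell,\qquad\frac{\sqrt n\,\omega}{\ell^d}\ge\ell.$$
Bernstein's inequality gives $\mu_i(B^c)\le Ce^{-c\ell}+Cn^{-9d}$, with $c$ independent of $\kappa$. This proves (3.6).

Let $D_0$ be the part of the core for which $D_0^\ell=D$, and let $x'$ be the restriction of $x$ to $D_0$. Given a configuration $\xi'$ outside $D$, which includes $a$ and $b$, put
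$$\zeta'(x')=\Pi^{\xi'}_D(\{\sigma_{D_0}=x'\}\cap B),\qquad\Theta(\xi')=\sum_{x'}\big(\nu(x')-\zeta'(x')\big)_+ .$$
We have $\Theta\le\|\nu-\Pi_D^{\xi'}\|_{D_0}+\Pi_D^{\xi'}(B^c)$, so $\mu_i(\Theta)\le2n^{-6d}$. Hence, outside an event of $\mu_i$-probability $n^{-4d}$, the event $B$ occurs and $\Theta\le n^{-d}$.

Three changes each cost a factor at most $e^{C\omega}$: dropping the lateral interactions of $D$, inserting the factors $e^{-\lambda|J^\pm-z^\pm|}$ on $B$, and prescribing the $O(\omega)$ core spins outside $D_0$. Therefore $\zeta(x)\ge e^{-C\omega}\zeta'(x')$ for every $x$.

The $x$ with $\zeta'(x')\ge\nu(x')/2$ thus contribute at most $C\omega$ to (3.5). The others have $\nu$-mass at most $2\Theta$, and contribute at most $C\Theta|I|\le C$. Finally, $\lambda|J-z|\le2L\omega$ on $B$. This proves (3.4). □

The sums defining $A^\pm$, $Z_D$, $\nu(x)$ and $z^\pm$ can be computed by transfer matrices running along the slab, and $\nu$ can be sampled in the same way. A cross section contains $O(\ell n^{d-2})$ sites. We also record the current value of the statistic. It has at most $n^C$ possible values, because the $G_V$ take finitely many values. The cost is therefore at most $e^{CM}$.

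The average over $x$ in (3.2) is estimated in a pilot run, using $n^C\log(1/\varepsilon)$ samples from each $\nu$. The integrand is $O(n^d)$, and there are $e^{O(n^{d-1})}$ choices of slab, phase and $a$ or $b$. By Hoeffding's inequality, with probability at least $1-\varepsilon/8$ every $\log f^\pm$ is approximated within $1$.

From now on $f^\pm$ denote these computable approximations, and we condition on a successful pilot run. Lemma 3.3 remains true with a factor $e^2$ in (3.3) and a larger $C_0$.

Call a slab *$i$-fine* in a configuration if (3.4) holds for phase $i$, and *fine* if it is $i$-fine for some $i$. A partition of a slab into subslabs is *admissible* if the sum of $\omega$ over its pieces is at most $C_1M$, with $C_1$ chosen below. Such a partition has $O(n^\alpha)$ pieces. Hence there are at most $e^{CM}$ admissible partitions, even with a phase assigned to each piece.

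Let
$$r_0=200\ell+(\log(1/\varepsilon))^{1/(d-1)}.$$
A box $R\subset\Lambda$ is a *leaf* if $r(R)\le r_0$. Otherwise take the first direction in which $R$ is longest. The *cuts* of $R$ are the slabs orthogonal to this direction whose base is the full cross section of $R$, and whose height $y$ is a multiple of $5\ell$ in the middle third of $R$. Their number $m_R$ is at least $r/(20\ell)$, and the sets $\bar D^\ell$ are disjoint.

Removing a cut leaves two *children*, each of volume at most $\frac23|R|$. A cut is *good* if each of its subslabs has an admissible partition into fine slabs. This property depends only on the spins in $R$.

**Lemma 3.4.** *If $C_1$ is large, then for every box $R\subset\Lambda$ that is not a leaf,*
$$\pi\{\text{fewer than half of the cuts of $R$ are good}\}\le e^{-r^{d-1}}.$$

**Proof.** Let $k=\lceil C_2n^{d-2}\rceil$. Call a cut *crowded* if it has $k$ subslabs that are not fine and whose bases are at mutual distance greater than $2\ell$. A cut has at most $n^{2d}$ subslabs. By (R2), Lemma 3.3 and a union bound, the $\Pi_R$-probability that at least half of the cuts are crowded is at most
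$$e^{Cr^{d-1}}2^{m_R}\big((p+1)n^{-2d}\big)^{km_R/2}\le\exp\big((C-cC_2)r^{d-1}\big).$$
By Proposition 2.3, the $\pi$-probability is at most $e^{-r^{d-1}}$ if $C_2$ is large. It remains to show that a cut that is not crowded is good. Take any of its subslabs, with base $I$, and identify slabs with their bases.

Let $d=2$, and scan $I$ from the left. If every initial interval is fine, use all that remains as one piece. Otherwise let $[j,j']$ be the shortest initial interval that is not fine. Use the fine pieces $[j,j'-1]$ and $[j',j'+2\ell]\cap I$, and restart at $j'+2\ell+1$. There are fewer than $k$ restarts. Hence $\sum\omega\le2k\ell\le C_1M$.

Let $d\ge3$, and let $s_0$ be a power of two between $n^{1/(d-1)}$ and twice this number. Start with the intersections of $I$ with the dyadic cubes of side $s_0$. There are $O(n^{d-2})$ of them. Whenever a piece is not fine, subdivide it along the dyadic cubes of the next generation. Only cubes of side greater than $4\ell$ are subdivided. By sorting cubes according to parity, we see that fewer than $2^{d-1}k$ are subdivided in each generation. Therefore
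$$\sum\omega\le Ck\ell\sum_{2^j\le s_0}2^{j(d-2)}\le Ck\ell s_0^{d-2}\le C_1M,$$
because $d-2+(d-2)/(d-1)=\alpha$. □

Consider a box $R$ obtained from $\Lambda$ by a chain of successive cuts. Each face of $R$ that is not on the boundary of $\Lambda$ has a *flank*: the slab based on that face and lying immediately outside $R$. By induction along the chain, each flank is a subslab of a cut in the chain. The flanks are disjoint.

Let $O$ be the complement in $\Lambda$ of $R$ and its flanks. Let $\mathcal A_R$ be the event that every flank has an admissible partition into fine slabs. For a set $U\subset\Lambda$, let $w_U$ and $G_U$ retain the terms of $w$ and $G$ with $V\cap\Lambda\subset U$.

A *label* $\tau$ consists of an admissible partition of every flank and a phase for every piece. For each piece, one of $a,b$ lies in $R$ and the other in $O$. Let $f_\tau^{\rm in}(\sigma_R)$ and $f_\tau^{\rm out}(\sigma_O)$ be the products over the pieces of the corresponding factors $f^\pm$. Let $z_\tau$ be the sum of the numbers $z$. Our family $\mathcal F_R$ of test functions on $S^R$ consists of
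$$\psi=w_R\,f_\tau^{\rm in}\,1\{G_R=t\},$$
indexed by a label $\tau$ and a possible value $t$ of $G_R$. It has at most $e^{CM}$ members and does not depend on $\varphi$. At every configuration some member is positive.

**Lemma 3.5.** *There are functions $\psi^*\ge0$ on $S^O$, one for each $\psi\in\mathcal F_R$, such that*
$$\sum_{\text{spins in the flanks}}\tilde w\,1_{\mathcal A_R}\ \le\ \sum_{\psi\in\mathcal F_R}\psi(\sigma_R)\psi^*(\sigma_O)\ \le\ e^{CM}\sum_{\text{spins in the flanks}}\tilde w.\tag{3.7}$$

**Proof.** Fix $\tau$. An interaction that belongs to none of $R$, $O$ and the pieces must cross the lateral boundary of a piece, or lie within distance $2\rho$ of a face of $R$ of codimension two. There are $O(M)$ such interactions, and no interaction is counted twice. Thus, with products and sums over the pieces,
$$w=e^{O(M)}w_Rw_O\prod v,\qquad G=G_R+G_O+\sum J+O(M).$$
The Lipschitz property gives
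$$|\varphi(G)-\varphi(G_R+z_\tau+G_O)|\le\lambda\sum|J-z|+CM.$$
For $\psi$ indexed by $(\tau,t)$, set
$$\psi^*=e^{C'M}w_Of_\tau^{\rm out}\exp\varphi(t+z_\tau+G_O),$$
with $C'$ large.

For a piece $D$ with phase $i$, (3.4) implies
$$\sum_{\sigma_D:\ D\text{ is $i$-fine}}ve^{\lambda|J-z|}\le e^{C_0\omega(D)}f^-(a)f^+(b).$$
Multiplying over the pieces and summing over labels proves the first inequality in (3.7). For the second, multiply (3.3) over the pieces, and then sum over the at most $e^{CM}$ labels. □

**Proof of Theorem 3.1.** *Construction.* List the boxes obtainable from $\Lambda$ by successive cuts, including $\Lambda$, in order of increasing volume. There are at most $n^{2d}$ of them. For each box $R$ in turn we construct a weighted sample $X_R$ on $S^R$, using fresh random numbers.

Suppose that $R$ is not a leaf. Let $\chi_R(\cdot,\sigma)$ be the uniform distribution on the good cuts if at least half of the cuts are good, and on all cuts otherwise. For a cut $D$ with children $R'$ and $R''$, put
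$$Y_R(D,\sigma)=X_{R'}(\sigma_{R'})X_{R''}(\sigma_{R''}).$$
For a leaf, use a single dummy index $D$ and put $Y_R=\chi_R=1$.

Write $Y_R(\psi)=\sum_{D,\sigma}Y_R(D,\sigma)\psi(\sigma)$. Let $q_R(\sigma)$ be the average of $\psi(\sigma)/Y_R(\psi)$ over those $\psi\in\mathcal F_R$ with $Y_R(\psi)>0$. Then $Y_Rq_R$ is a probability distribution on pairs $(D,\sigma)$. Draw $N$ independent pairs $(D^t,\sigma^t)$ from it, and set
$$X_R(\sigma)=\frac1N\sum_{t=1}^N1\{\sigma^t=\sigma\}\frac{\chi_R(D^t,\sigma)}{q_R(\sigma)}.$$
If $Y_R\equiv0$, set $X_R\equiv0$. The output is $X=X_\Lambda$.

The conditional mean of $X_R$, given the earlier boxes, is $\bar X_R=\sum_D\chi_RY_R$. Samples attached to disjoint boxes use disjoint sets of random numbers and so are independent. By induction, $EX_R\equiv1$, whatever the outcome of the pilot run. This proves (i).

*Cost.* To compute $Y_R(\psi)$, or to sample proportionally to $Y_R\psi$, we enumerate the cut, one stored configuration in each child, and the $O(\ell n^{d-2})$ spins of the cut within distance $\rho$ of the complement of $R$. These choices fix $f_\tau^{\rm in}$. What remains is a transfer matrix computation in the cut, with a prescribed value of the statistic. A leaf is treated in the same way, at cost $e^{CM+Cr_0^{d-1}}\le\varepsilon^{-C}e^{CM}$. Goodness is checked by enumerating subslabs and admissible partitions. The total cost is at most $N^C\varepsilon^{-C}e^{CM}$.

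*Error of one step.* Suppose that $0\le\Psi\le\sum_\psi c_\psi\psi$, where $\Psi$ and the $c_\psi\ge0$ are determined before $R$ is processed. On the support of $Y_R$ we have $\psi\le|\mathcal F_R|Y_R(\psi)q_R$. Hence $\sum X_R\Psi$ is an average of $N$ conditionally independent variables between $0$ and $|\mathcal F_R|\sum_\psi c_\psi Y_R(\psi)$. It follows that
$$E\Big|\sum_\sigma(X_R-\bar X_R)\Psi\Big|\le\frac{|\mathcal F_R|}{\sqrt N}\sum_\psi E\big(c_\psi Y_R(\psi)\big).\tag{3.8}$$

*Total error.* Let $\mathcal E$ be the set of configurations in which every box that is not a leaf has at least half of its cuts good. By Lemma 3.4 and the choice of $r_0$, $\pi(\mathcal E^c)\le\varepsilon/8$. Since $X$ is nonnegative and unbiased, $F1_{\mathcal E^c}$ contributes at most $\varepsilon\tilde Z/4$ to (3.1). The same bound holds for the contribution of a failed pilot run. We may therefore assume that $F$ vanishes off $\mathcal E$.

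Reveal the random numbers of the boxes in their listed order, and consider the martingale of conditional expectations of $\sum X_\Lambda F$. We compute its increment at the box $R$. For any box $Q$, write $\tilde X_Q$ for the conditional expectation of $X_Q$ just before this step.

The step changes $\tilde X_Q$ only if $Q=R$ or $Q$ is an ancestor of $R$. An ancestor has not yet been processed. Both before and after the step, its conditional expectation is the sum over its cuts of $\chi_Q$ times the product of the conditional expectations for the two children. At most one child contains $R$. Iterating this identity shows that the increment is $\sum(X_R-\bar X_R)\Psi$, where
$$\Psi(\sigma_R)=\sum_{\mathfrak c}\ \sum_{\sigma_{\Lambda\setminus R}}F(\sigma)\prod_j\chi_{Q_j}(D_j,\sigma_{Q_j})\,\tilde X_{Q_j'}(\sigma_{Q_j'}).$$
Here $\mathfrak c$ runs over the chains $\Lambda=Q_0,Q_1,\dots$ ending at $R$, in which the cut $D_j$ of $Q_j$ has children $Q_{j+1}$ and $Q_j'$.

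The boxes $Q_j'$ are disjoint subsets of $O$. On $\mathcal E$, the product of the $\chi$'s vanishes unless all $D_j$ are good. It is therefore at most $\vartheta(\mathfrak c)1_{\mathcal A_R}$, where $\vartheta(\mathfrak c)=\prod_j2/m_{Q_j}$. By Lemma 3.5, $\Psi\le\sum c_\psi\psi$ with
$$c_\psi=\sum_{\mathfrak c}\vartheta(\mathfrak c)\sum_{\sigma_O}\psi^*(\sigma_O)\prod_j\tilde X_{Q_j'}(\sigma_{Q_j'}).$$

The chains with $t$ cuts have total $\vartheta$-weight at most $4^t$, and $t\le\log_{3/2}n^d$. Thus $Ec_\psi\le n^C\sum_{\sigma_O}\psi^*$. Also $EY_R(\psi)\le n\sum_{\sigma_R}\psi$.

Moreover, $c_\psi$ uses only the random numbers of boxes disjoint from $R$, so it is independent of $Y_R(\psi)$. By (3.8) and the second inequality in (3.7), the increment has mean absolute value at most $e^{CM}N^{-1/2}\tilde Z$. Summing over the boxes and taking $N=\lceil\varepsilon^{-2}e^{C'M}\rceil$, with $C'$ large, proves (ii). □

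We close with the example of [2], now in any dimension $d\ge2$. Let $S=\{-1,1\}$. Let $\mathscr U$ have nearest-neighbor terms $-\beta\sigma_x\sigma_y$ and one-site terms $h\sigma_x$, with $\beta>\beta_c$ and $h>0$. Let $T_n$ be the mean spin and $m^*$ the spontaneous magnetization. For $|u|<m^*$ we have $t^*=h$, so the sampler $Q_n$ of [2] is the zero-field model.

Take the plus b.c. and $B=\{u\le T_n\le u'\}$, where $u<u'<m^*$. By Cauchy–Schwarz, the second moment of one draw from $Q_n$ is at least $P_n(B)^2/Q_n(B)$. The volume-order large deviations principle gives $P_n(B)/p_n\to1$, whereas $Q_n(B)\le e^{-cn^{d-1}}$ by [6, 19, 25]. The relative variance of that estimator is thus at least $e^{cn^{d-1}}$.

On the other hand, Section 4 shows that every tilt of $\mathscr U$ is regular. Corollary 3.2 therefore applies under any b.c., with a constant that is uniform over $|u|\le m^*$. Here $\gamma=2$, so the first event in the corollary fixes the magnetization exactly. In particular, the planar Ising model at fixed magnetization can be approximately counted and sampled in polynomial time throughout its coexistence interval, for every $\beta>\beta_c$.

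## 4. Ising, Potts and Pirogov–Sinai fields

In this section $\ell$ is again arbitrary. The constants in $\delta=\delta(D,\ell)$ may change and absorb powers of $\ell$, so we may assume that $\ell$ is large. To prove (R2), we may replace $\Pi_R$ by a Gibbs distribution on a larger volume or on a large torus.

The simplest case is that of a single phase $\mu$ with *weak mixing*, meaning that $\|\Pi^\xi_{D^\ell}-\mu\|_D\le\delta$ for all $\xi$. Then (R1) is immediate. Condition (R2) follows by conditioning successively on the spins outside each $D_j^\ell$. The Ising ferromagnet in a nonzero field has weak mixing in every dimension and at every temperature (Ott [24]). It is therefore regular.

**Proposition 4.1.** *The zero-field $q$-state Potts ferromagnet is regular in each of the following cases:*

(a) *$q=2$, $d\ge2$ and $\beta\ne\beta_c$;*

(b) *$d=2$ and $\beta\ne\beta_c$;*

(c) *$d=2$, $q\ge5$ and $\beta=\beta_c$.*

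**Proof.** We use the random-cluster representation [17], with free and wired measures $\Phi^0$ and $\Phi^1$. The phases are the free state if $\beta\le\beta_c$, and the $q$ ordered states if $\beta\ge\beta_c$. They come from $\Phi^b$ with $b=0$ and $b=1$ respectively. An infinite cluster receives the color of the phase. Each finite cluster receives an independent uniform color attached to its first site. We need the following known facts.

(F1) For the measure $\Phi^b$ of a phase and an edge $e$ at the origin,
$$|\Phi^b_{\{0\}^\ell}(e\text{ open})-\Phi^b(e\text{ open})|\le Ce^{-c\ell}.$$
The origin lies in a finite cluster of diameter at least $\ell$ with probability at most $Ce^{-c\ell}$. In the free phase all clusters are finite.

(F2) In cases (a) and (b), $\Phi^0=\Phi^1$, and the first bound in (F1) holds for both values of $b$. Outside an event of probability $\delta$, the open edges in $D^\ell$ form at most one cluster joining $D$ to the boundary of $D^\ell$, and none if $\beta<\beta_c$.

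For $\beta<\beta_c$, these follow from the exponential decay under wired b.c. in [13]. The case $d=2$, $\beta>\beta_c$ follows by duality [3]. For $q=2$, $d\ge3$ and $\beta>\beta_c$, the edge estimate is proved in [12]. The cluster estimates come from Pisztora's coarse graining [25], which holds for all $\beta>\beta_c$ by [6]. In case (c), [11] gives exponential decay of open paths under $\Phi^0$, and hence of dual paths under $\Phi^1$. The edge estimate then follows by conditioning on an outermost circuit.

Recall also that two stochastically ordered edge measures have total variation distance at most the sum of the differences of their one-edge marginals.

*Proof of (R1).* Let $\Delta\supset D^\ell$ be finite. By (F1), a monotone coupling of $\Phi^b_\Delta$ and $\Phi^b$ agrees on $D^{\ell/2}$ outside an event of probability $\delta$. With the same error, every cluster of the infinite-volume configuration that joins $D$ to the boundary of $D^{\ell/2}$ is infinite. In the wired case, its sites are then joined to the boundary in the finite-volume configuration. Coloring the clusters gives
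$$\|\Pi^{\eta_i}_\Delta-\mu_i\|_D\le\delta.\tag{4.1}$$

Under $\Phi^b$, the conditional law given the edges outside $D^{2\ell/3}$ is always ordered in the same direction with respect to $\Phi^b_{D^{2\ell/3}}$. By (F1), these edges and the edges in $D^{\ell/3}$ are independent up to a total variation error $\delta$. Unless a finite cluster of diameter at least $\ell/4$ meets $D^\ell$, the spins outside $D^\ell$ and the spins in $D$ can be read from these two edge sets and their attached colors. So the two sets of spins are also independent up to $\delta$. This is the second part of (R1).

*Proof of (R2) in cases (a) and (b).* Work under one of the phases. Given the edges in $D_j^{\ell/2}$, let $U_{j,i}$ be the mean of $u_j$ when the clusters reaching the boundary of $D_j^{\ell/2}$ have the color of phase $i$ and the others have uniform colors. For the free phase use any fixed color. Let $\mathcal N_j$ be the exceptional event of (F2) for $D_j$ and $\ell/2$.

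Condition on all edges and on the colors of all clusters that reach the boundary of some $D_j^{\ell/2}$. The $u_j$ become independent, with means at most $\sum_iU_{j,i}+1_{\mathcal N_j}$. This bound depends only on the edges in $D_j^{\ell/2}$. By (F1) and (F2), its mean given any edges outside $D_j^\ell$ is at most $\sum_i\mu_i(u_j)+\delta(D_j,\ell)$. Successive conditioning proves (R2).

*Proof of (R2) in case (c).* Use the joint law of spins and edges on a torus of large side $T$. Let $\mathcal N_j$ now be the event that $D_j^\ell\setminus D_j^{\ell/2}$ contains neither an open circuit nor a dual circuit around $D_j^{\ell/2}$. Inside an outermost open circuit the spins have a monochromatic b.c. Inside an outermost dual circuit they have the free b.c. Applying (4.1) to each $j$ in turn gives
$$E\prod_ju_j\le\sum_{\mathcal J}P\Big(\bigcap_{j\in\mathcal J}\mathcal N_j\Big)\prod_{j\notin\mathcal J}\Big(\sum_i\mu_i(u_j)+\delta(D_j,\ell)\Big),\tag{4.2}$$
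where $\mathcal J$ runs over sets of indices. It suffices to prove
$$P\Big(\bigcap_{j\in\mathcal J}\mathcal N_j\Big)\le\prod_{j\in\mathcal J}\delta(D_j,\ell).\tag{4.3}$$

Let $s=\lfloor\ell/20\rfloor$, and take $T$ divisible by $4s$. A *domino* is the union of two adjacent squares of the grid $s\mathbb Z^2$. Call it *mixed* if it has neither an open nor a dual crossing in its long direction. It then has both in its short direction.

Consider the ring of squares meeting the boundary of $D_j^{3\ell/4}$. Suppose that no domino containing one of these squares is mixed. Long crossings of perpendicular dominoes with a common square must have the same type. All these crossings therefore have one type and join into a circuit. So $\mathcal N_j$ forces a mixed domino in $D_j^\ell$.

The dominoes form four tilings. The measure is reflection positive in lines of sites, because the two halves are independent, with mirror-image laws, given the spins and edges on the reflecting lines. We use the chessboard estimate [5]. It bounds the probability of events in distinct tiles by a product with one factor per event. That factor is the probability of the event reflected into all tiles, raised to the reciprocal of the number of tiles.

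Split the event that a domino is mixed into $O(s^4)$ events by specifying the endpoints of its two short crossings. When one of these events is reflected into all tiles, the crossings join up. Each of $T/(2s)$ parallel columns then contains an open path and a dual path around the torus.

Cut the torus open to a box with free b.c., at cost $e^{CT}$. The box contains at least $T/(4s)$ distinct clusters joining two opposite sides. Explore these clusters one at a time. The unexplored edges are always dominated by $\Phi^0$, so the probability is at most
$$e^{CT}2^T(Ce^{-cT})^{T/(4s)}.$$
There are $T^2/(2s^2)$ tiles. For $T$ large, any $k$ given dominoes of one tiling are thus all mixed with probability at most $(Cs^4e^{-cs})^k$. Among $|\mathcal J|$ mixed dominoes, at least a quarter belong to one tiling. A union bound over their positions gives (4.3). □

The last class requires neither symmetry nor correlation inequalities. Let $\mathscr W=\beta(\mathscr W^0+\mathscr W^1)$. Assume that $\mathscr W^0$ satisfies the Peierls condition and that its periodic ground states are constant configurations $\eta_1,\dots,\eta_p$. Let $\mathscr W^1$ be small and $\beta$ large, as in Pirogov–Sinai theory [14, 26]. A ground state is *stable* if its metastable free energy is minimal. With two ground states, both are stable precisely at coexistence.

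**Proposition 4.2.** *In this setting, if all of $\eta_1,\dots,\eta_p$ are stable, then $\mathscr W$ is regular.*

**Proof.** A site is *$i$-correct* if all spins within the range of the interaction from it agree with $\eta_i$. Contours are the connected components, in the supremum norm, of the sites that are correct for no $i$, together with their spins. For a finite set $\Delta$ with connected complement, let $\Pi^i_\Delta$ be the Gibbs distribution given that all sites outside $\Delta$ are $i$-correct. For a stable ground state, the theory [14, Chapter 7; 26] gives a phase $\mu_i$ with two properties.

- $\|\Pi^i_\Delta-\mu_i\|_D\le\delta$ whenever $\Delta\supset D^\ell$.
- Under $\Pi_\Delta^i$ or $\mu_i$, given contours $\Gamma_1,\dots,\Gamma_k$ are all external with probability at most $\exp(-\tau\sum|\Gamma_j|)$. Here $\tau$ is as large as we wish for $\beta$ large.

The first property gives the first part of (R1).

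Given the external contours, their interiors are independent and have laws of the same type. The second bound therefore iterates. It bounds the probability that a given family of contours occurs and includes every contour surrounding any of its members. Summing over the possible surrounding contours shows that arbitrary given contours are all present with probability at most $\exp(-\frac\tau2\sum|\Gamma_j|)$.

Work under $\mu_1$. Let $\mathcal N_j$ be the event that a path of incorrect sites crosses $D_j^{3\ell/4}\setminus D_j^{\ell/2}$. On $\bigcap_{j\in\mathcal J}\mathcal N_j$, the contours through the starting sites of these paths have total size at least $|\mathcal J|\ell/5$. Summing over the starting sites and the contours bounds the probability of this intersection by
$$\prod_{j\in\mathcal J}|D_j^\ell|\,e^{-\tau\ell/20}\Big(1+\sum_{\Gamma\ni0}e^{-\tau|\Gamma|/4}\Big).$$
This proves (4.3).

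Off $\mathcal N_j$, explore the incorrect sites from the outside. This reveals an outermost connected shell of correct sites around $D_j^{\ell/3}$. The shell has a single label $i$, and the conditional law inside it is of the form $\Pi^i_\Delta$. This gives (4.2), and hence (R2).

Under $\mu_i$, the shell exists and has label $i$ outside an event of probability $\delta$. Otherwise a contour would cross the annulus or surround $D^{\ell/3}$. Conditioning on the shell and its exterior, and using convexity of the total variation distance, gives the second part of (R1). □

## 5. Discussion

For regular potentials, the two practical difficulties raised in [2] are included in the bound (1.3). No Markov chain has to cross between phases, because all sampling is done exactly in thin slabs and small boxes. The partition functions come from the same algorithm. We do assume that $t^*$ is known. In the Ising and planar Potts coexistence intervals, for the magnetization and the energy respectively, it is explicit.

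The construction also shows what role boundary conditions can play. We do not select one b.c. for the sampling distribution. In every box of the dissection we keep a mixture of effective b.c.'s, each recording which phase occupies each part of the surrounding slabs. Lemma 3.5 says that $e^{CM}$ of them suffice. In the plane, this is a polynomial number.

Several limitations remain. The exponent $C$ in (1.3) is large, so the result is a complexity bound and not a practical recipe. Our hypotheses are more restrictive than those of [2], which allows compact spin spaces and summable interactions and needs no mixing. Continuous critical points are excluded. For Pirogov–Sinai models we have not treated points where some ground states are unstable.

Finally, we do not claim that $\alpha$ is optimal for $d\ge3$. A smooth interface meets a cut in a set of size of order $n^{d-2}$. The additional power of $n$ comes from isolated defects in Lemma 3.4, which (R2) does not rule out. A stronger mixing hypothesis may lower $\alpha$ to $d-2$. Polynomial cost in three dimensions would need a different treatment of the slabs, and we leave it open.
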